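\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ri}{\operatorname{ri}}

\title{A Necessary and Sufficient Condition on the Regularizer for Linear Convergence of Variance-Reduced Stochastic Gradient on All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced stochastic gradient algorithms such as Prox-SVRG can converge linearly on objectives $h(Xw)+q^Tw+r(w)$ that are not strongly convex. For smooth and locally strongly convex $h$, this is known to happen on every solvable instance when $r$ is polyhedral, and for a few other regularizers that were treated one at a time. In this paper, we determine all closed convex functions $r$ with this property. Here linear convergence is meant with high probability and uniformly over starting points of bounded norm and objective value. The condition is pointwise: whenever $r$ has zero curvature above a supporting hyperplane in some direction, it must follow that hyperplane along a short segment in that direction. If the condition fails, then on some quadratic problem no proximal gradient scheme with bounded coefficients has a uniform linear rate. For constraints, the condition holds only for locally polyhedral sets. Every compact semialgebraic convex set that is not a polytope admits a least squares problem and a starting point with error $\Omega(k^{-2})$ after $k$ epochs. For regularizers the admissible class is much larger. It contains the overlapping group Lasso, isotropic total variation, and every weighted nuclear norm with strictly decreasing positive weights. We also characterize the norms and compact constraint sets for which least squares has quadratic growth for every data matrix and almost every label vector.
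\end{abstract}

\section{Introduction}

Many learning tasks minimize an average of convex losses together with a constraint or a regularizer. When the number of samples is large, variance-reduced methods such as SAG \cite{sag}, SVRG \cite{svrg}, Prox-SVRG \cite{xz} and SAGA \cite{saga} are attractive, because they combine cheap iterations with a linear rate on strongly convex objectives. Strong convexity is usually lost when the data matrix has a kernel. Gong and Ye \cite{gy} showed that Prox-SVRG and its projected version VRPSG keep a linear rate in this case, provided that the constraint or regularizer is polyhedral and the iterates stay bounded. Their main tool is a Semi-Strongly Convex (SSC) inequality, now usually called quadratic growth, which they derived from Hoffman's bound \cite{hoffman}. They left non-polyhedral constraints and regularizers for future work.

Quadratic growth is now known to be equivalent to the Luo--Tseng error bound \cite{lt,dl} and to be necessary for uniform linear convergence of gradient-type iterations \cite{nng,ltt}. Deciding when it holds has been done case by case. It has been established for the group Lasso \cite{tseng}, the sparse group Lasso \cite{zjl} and the $\ell_{1,p}$ norms with $p\in[1,2]\cup\{\infty\}$, and it can fail for $2<p<\infty$ \cite{zzs}. For the nuclear norm it holds under strict complementarity and can fail otherwise \cite{zs}. The general frameworks of Zhou and So \cite{zs} and Drusvyatskiy and Lewis \cite{dl} give sufficient conditions. Other analyses of variance reduction assume nondegeneracy at the solution \cite{pls} or restricted strong convexity \cite{qlx}. This leads to the following question: exactly which constraints and regularizers guarantee linear convergence, whatever the data are?

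In this paper, we answer this question for all closed convex regularizers, with linear convergence understood as in Definition~\ref{def:linear}. The answer is a condition that we call Curved-or-Straight (CS). It concerns one point, one subgradient and one direction at a time, and it contains no constants. The main step is to show that this pointwise condition forces an SSC inequality that is uniform around a possibly non-singleton solution set. Conversely, every violation of the condition gives a slow problem whose data matrix has a one-dimensional kernel. It follows that the guarantee of \cite{gy} cannot be extended to any constraint set that is not locally polyhedral, while it does extend to many non-polyhedral regularizers. We identify these among the finite convex functions of eigenvalues, and we determine, for norms and compact constraints, what is gained by ignoring a null set of labels.

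We use several earlier ideas. The geometric fact that closed cones of feasible directions force local polyhedrality goes back to Klee \cite{klee}. Second-order conditions with multiple solutions were studied by Bonnans and Ioffe \cite{bi}. The difference between feasible and tangent directions was used in \cite{fnp} to distinguish unique from strong minimizers. More specific credit is given with each result.

\section{Linear Convergence of VRPSG and Prox-SVRG on All Data}

We begin with the problem class. We then introduce the CS property and state the main results, whose proofs are given in Section~\ref{sec:proof} and in the supplement.

\subsection{Problems, Assumptions and Examples}

Let $r:\R^d\to(-\infty,\infty]$ be closed, proper and convex. We consider
\begin{equation}\label{eq:prob}
\min_{w\in\R^d}\ \{F(w)=f(w)+r(w)\},\qquad f(w)=h(Xw)+q^Tw,\quad X\in\R^{l\times d},
\end{equation}
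under the following assumptions.
\begin{itemize}
\item[\textbf{A1}] $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\R^d\to\R$ is convex and has an $L_i$-Lipschitz gradient, $L_i>0$.
\item[\textbf{A2}] $h:\R^l\to\R$ is differentiable, and strongly convex on every ball.
\item[\textbf{A3}] The solution set $\Sol$ of Eq.~\eqref{eq:prob} is non-empty.
\end{itemize}
By \emph{data} we mean any choice of $h,X,q,f_1,\dots,f_n$ satisfying \textbf{A1}--\textbf{A3}. Least squares and logistic regression are examples whenever a solution exists. A constraint $w\in\W$, with $\W$ closed, convex and non-empty, is the case where $r$ is the indicator function of $\W$.

We write $\Delta(w)=F(w)-\min F$ and $\B_R=\{w:\|w\|\le R,\ \Delta(w)\le R\}$. Unmarked norms are Euclidean or Frobenius norms. A closed convex set is \emph{locally polyhedral} if it coincides with some polyhedron near each of its points. A compact set of this kind is a polytope.

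\subsection{The SSC Inequality and the Curved-or-Straight Property}

\begin{definition}
The problem in Eq.~\eqref{eq:prob} is SSC if for every bounded set $B$ there is $\beta>0$ such that $\Delta(w)\ge\frac\beta2\dist(w,\Sol)^2$ for all $w\in B$.
\end{definition}

Let $\phi\ge0$ be closed and convex with $\phi(z)=0$. Its curvature at $z$ in a direction $e\in\R^d$ is the second subderivative \cite{rw}
\[
\kappa_\phi(z;e)=\liminf_{t\downarrow0,\ e'\to e}\frac{2\phi(z+te')}{t^2}.
\]
We call $e$ \emph{flat} if $\kappa_\phi(z;e)=0$, and \emph{straight} if $\phi(z+te)=0$ for some $t>0$. For $g\in\partial r(z)$, define
\[
\phi_g(w)=r(w)-r(z)-g^T(w-z),\qquad \Con_g=\{w:\phi_g(w)=0\}.
\]
The function $\phi_g$ is non-negative and depends only on $g$. We call $\Con_g$ a \emph{contact set}.

\begin{definition}
The function $r$ is Curved-or-Straight (CS) if, for all $z$ and all $g\in\partial r(z)$, every direction that is flat for $\phi_g$ at $z$ is straight. It is weakly CS if this holds for the directions $e$ with $g^Te=0$.
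\end{definition}

The two versions agree for norms (Lemma~\ref{lem:calculus}) and for constraints (Theorem~\ref{thm:slow}). Following \cite{dl}, we call $r$ \emph{firmly convex} if the minimization of each $\phi_g$ is an SSC problem.

\subsection{Algorithms and Main Results}

\textbf{Prox-SVRG} \cite{xz}: Fix an epoch length $m\ge1$, a step size $\eta>0$, sampling probabilities $p_i>0$ and a point $\tilde w^0$ with $r(\tilde w^0)<\infty$. Epoch $k+1$ starts from $w_0=\tilde w^k$. For $t=1,\dots,m$ it draws an index $i$ with probability $p_i$, independently of the past, and sets
\[
v_t=\frac{\nabla f_i(w_{t-1})-\nabla f_i(w_0)}{np_i}+\nabla f(w_0),\qquad
w_t=\prox_{\eta r}(w_{t-1}-\eta v_t).
\]
It returns $\tilde w^{k+1}=\frac1m\sum_{t=1}^mw_t$. For a constraint, this is VRPSG \cite{gy}. We put $L_P=\max_iL_i/(np_i)$ and $\Delta_k=\Delta(\tilde w^k)$.

\begin{definition}\label{def:linear}
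Prox-SVRG converges linearly if for all $R>0$ and $\delta\in(0,1)$ there are $C<\infty$ and $\rho<1$ such that, for every $\tilde w^0\in\B_R$,
\[
\Pr\left(\Delta_k\le C\rho^k\Delta_0\ \text{for all }k\right)\ge1-\delta .
\]
\end{definition}

We do not assume bounded iterates. Without that assumption, linear convergence in expectation can fail even for polyhedral problems (Supplement~\ref{app:remarks}). This is the reason for using probabilities.

\textbf{General schemes}: Our converse also covers other algorithms. A \emph{$K$-run} from $w_0$ is a sequence $w_0,\dots,w_T$ with $T\le K$, in which each $w_t$ with $t\ge1$ equals $a_t$ or $\prox_{\eta r}(a_t-\eta v_t)$, where
\[
a_t=\sum_{s<t}\alpha_sw_s,\qquad v_t=\sum_{s<t}\sum_{i=1}^nc_{is}\nabla f_i(w_s),\qquad
\sum_s\alpha_s=1,\qquad \sum_sc_{is}=\frac1n\ \ \text{for all }i.
\]
The coefficients may be chosen in any way at each step, subject to $|\alpha_s|,|c_{is}|\le K$ and $0<\eta\le K$. For suitable $K$, this includes any fixed number of steps of Prox-SVRG, of SAGA with its table initialized at $w_0$, and of proximal gradient with bounded step sizes and momentum.

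\begin{theorem}\label{thm:main}
For a closed proper convex function $r$, the following are equivalent.
\begin{itemize}
\item[(a)] $r$ is CS.
\item[(b)] $r$ is firmly convex and all its contact sets are locally polyhedral.
\item[(c)] The problem in Eq.~\eqref{eq:prob} is SSC for all data.
\item[(d)] For all data, all $m$ and $(p_i)$, and all $0<\eta\le1/(48L_P)$, Prox-SVRG converges linearly.
\item[(e)] For all data and all $R$ there is $K$ such that, from every $w_0\in\B_R$, some $K$-run ends with $\Delta(w_T)\le\Delta(w_0)/2$.
\end{itemize}
If only data with $q=0$ are allowed, then each of (c), (d) and (e) is equivalent to $r$ being weakly CS.
\end{theorem}

The implication from (b) to (c) is essentially contained in \cite{zs}. The new parts are the sufficiency of the pointwise condition (a) and the necessity of (a) and (b).

All our negative results use one family of \emph{test problems}. Given $z$, $g\in\partial r(z)$ and a unit vector $e$, let $P=I-ee^T$ and
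\begin{equation}\label{eq:test}
f(w)=\tfrac12\|P(w-z)\|^2-g^Tw,\qquad\text{so that}\qquad \Delta(w)=\tfrac12\|P(w-z)\|^2+\phi_g(w).
\end{equation}
If $g^Te=0$, then $f(w)=\frac12\|Pw-Pz-g\|^2$ up to a constant. In that case the test problem is a least squares problem with $q=0$.

The next theorem shows that, for constraints and for semialgebraic regularizers, the CS property remains necessary even if the rate may depend on the starting point.

\begin{theorem}\label{thm:slow}
The indicator of $\W$ is CS if and only if it is weakly CS, if and only if $\W$ is locally polyhedral. In each case below there is a test problem such that, with $f_i=f$ and $p_i=1/n$, for every $m\ge1$ and $\eta\in(0,1]$ some starting point gives the stated behavior.
\begin{itemize}
\item[(i)] If $\W$ is not locally polyhedral, then $\Delta_k$ is not $O(\rho^k)$ for any $\rho<1$.
\item[(ii)] If $\W$ is compact and semialgebraic but not a polytope, then $\Delta_k=\Omega(k^{-2})$.
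\item[(iii)] If $r$ is semialgebraic and not CS, then $\Delta_k=\Omega(k^{-\alpha})$ for some $\alpha<\infty$.
\end{itemize}
In (i) and (ii) the test problem is a least squares problem. In (ii) and (iii), for any components satisfying \textbf{A1}, any $m$ and $(p_i)$, and any $\eta\le1/(48L_P)$, the same lower bounds hold for $\sup_{\tilde w^0\in\B_R}\E\Delta_k$ with some fixed $R$.
\end{theorem}

If a null set of labels may be ignored, the polyhedrality requirement in (b) disappears.

\begin{theorem}\label{thm:generic}
Let $r$ be a norm or the indicator of a compact convex set. The minimization of $\frac12\|Xw-y\|^2+r(w)$ is SSC for every $X$ and Lebesgue almost every $y$ if and only if $r$ is firmly convex.
\end{theorem}

This is in the spirit of the generic nondegeneracy results of \cite{dl2,vdfpd}. Finally, we evaluate the criterion for matrix regularizers. Let $\lambda(W)$ list the eigenvalues of a symmetric matrix $W$ in non-increasing order.

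\begin{theorem}\label{thm:spectral}
Let $\gamma:\R^N\to\R$ be convex and permutation invariant, and not a function of $x_1+\dots+x_N$ alone. The convex function $r(W)=\gamma(\lambda(W))$ on symmetric matrices is CS if and only if $\gamma$ is CS and replacing two unequal coordinates by their average always strictly decreases $\gamma$.
\end{theorem}

The transfer of quadratic growth from $\gamma$ to $\gamma\circ\lambda$ was studied in \cite{cdz}. Theorem~\ref{thm:spectral} says when no further assumption on the solution, such as strict complementarity, is needed.

\section{Technical Proof}\label{sec:proof}

For a convex set $\Sol$ and $z\in\Sol$, let $T_z=\{t(w-z):t\ge0,\ w\in\Sol\}$ be the cone of feasible directions. It need not be closed. The CS property makes these cones closed for the solution set, which is therefore locally polyhedral. The remaining difficulty is that SSC might fail along a sequence whose nearest solutions keep moving, whereas CS only concerns a fixed point. We use convexity to move such a sequence over a single solution.

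\subsection{Proof of the SSC Inequality for CS Regularizers}

\begin{lemma}\label{lem:slide}
Suppose that $\Sol$ is locally polyhedral. Let $w_j\notin\Sol$ converge to $\bar z\in\Sol$, and suppose that $2\Delta(w_j)/\dist(w_j,\Sol)^2\to b<\infty$. For each $\theta\in(0,1)$, there are $z\in\Sol$ and a unit normal $\nu$ to $\Sol$ at $z$ with $\kappa_\Delta(z;\nu)\le b/\theta$.
\end{lemma}

\begin{proof}
Translate so that $\bar z=0$. In an open ball $B$ around $0$, the set $\Sol$ coincides with a polyhedral cone. Write $w_j=z_j+\delta_j\nu_j$, where $z_j$ is the projection of $w_j$ onto $\Sol$, $\delta_j>0$ and $\|\nu_j\|=1$. Then $z_j\to0$ and $\delta_j\to0$. The cone has finitely many faces. After passing to a subsequence, we may thus assume that $\nu_j\to\nu$ and that all $z_j$ lie in $B\cap\ri G$ for one face $G$.

Put
\[
z=(1-\theta)z_1,\qquad y_j=z_1-\frac{\theta}{1-\theta}z_j .
\]
Since $G$ is a cone, $z\in B\cap\ri G$. The normal cone of $\Sol$ is the same at all points of $B\cap\ri G$, so $\nu$ is normal at $z$. The points $y_j$ lie in the span of $G$ and converge to $z_1$. Hence $y_j\in\Sol$ for large $j$. Now $(1-\theta)y_j+\theta w_j=z+\theta\delta_j\nu_j$, and convexity gives
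\[
\frac{2\Delta(z+\theta\delta_j\nu_j)}{(\theta\delta_j)^2}\le\frac{2\Delta(w_j)}{\theta\delta_j^2}\longrightarrow\frac b\theta. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ssc}
Suppose that $r$ is CS, or that $r$ is weakly CS and $q=0$. Then $\Sol$ is locally polyhedral and the problem is SSC.
\end{lemma}

\begin{proof}
Let $z\in\Sol$ and $g=-\nabla f(z)\in\partial r(z)$. Then
\begin{equation}\label{eq:split}
\Delta(w)=\left[h(Xw)-h(Xz)-\nabla h(Xz)^TX(w-z)\right]+\phi_g(w).
\end{equation}
Near $z$, the bracket is at least $\frac\mu2\|X(w-z)\|^2$ for some $\mu>0$. So if $e$ is flat for $\Delta$ at $z$, then $Xe=0$ and $e$ is flat for $\phi_g$. If $q=0$, we also have $g^Te=-\nabla h(Xz)^TXe=0$. Under either hypothesis $e$ is straight for $\phi_g$, and Eq.~\eqref{eq:split} gives $z+te\in\Sol$ for some $t>0$. We have shown that
\begin{equation}\label{eq:flat}
\kappa_\Delta(z;e)=0\quad\Longrightarrow\quad e\in T_z .
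\end{equation}

If $e_j\in T_z$ and $e_j\to e$, choose $t_j\downarrow0$ with $z+t_je_j\in\Sol$. This shows that $e$ is flat, so $e\in T_z$. Thus every $T_z$ is closed, and $\Sol$ is locally polyhedral by Lemma~\ref{lem:klee} in Supplement~\ref{app:aux}.

If SSC fails, there is a bounded sequence $w_j\notin\Sol$ with $\Delta(w_j)/\dist(w_j,\Sol)^2\to0$. Then $\Delta(w_j)\to0$, so a subsequence converges to a point of $\Sol$. Lemma~\ref{lem:slide} gives a flat unit normal $\nu$ at some $z\in\Sol$. By Eq.~\eqref{eq:flat}, $\nu\in T_z$. A normal has non-positive inner product with every vector of $T_z$, so $\|\nu\|^2\le0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:linear}
If the problem is SSC and $\eta\le1/(48L_P)$, then Prox-SVRG converges linearly for every $m\ge1$.
\end{lemma}

\begin{proof}
Let $V_k(u)=\|\tilde w^k-u\|^2+\frac34\eta m\Delta_k$, and let $\E_k$ denote expectation given the first $k$ epochs. By Lemma~\ref{lem:epoch} in Supplement~\ref{app:aux}, for every $u$ determined by these epochs,
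\begin{equation}\label{eq:epoch}
\E_kV_{k+1}(u)\le V_k(u)-\tfrac14\eta m\Delta_k+2\eta m\Delta(u).
\end{equation}
For a fixed $w^\star\in\Sol$, the sequence $V_k(w^\star)$ is therefore a non-negative supermartingale, and $V_0(w^\star)$ is bounded over $\B_R$. By the maximal inequality, there is a ball $B$, independent of $\tilde w^0\in\B_R$, that contains all $\tilde w^k$ with probability at least $1-\delta/2$.

Let $\beta$ be an SSC constant for $B$, and put $U_k=\min_{u\in\Sol}V_k(u)$. If $\tilde w^k\in B$, then $U_k\le(2/\beta+\frac34\eta m)\Delta_k$. Taking $u$ to be the solution nearest to $\tilde w^k$ in Eq.~\eqref{eq:epoch} gives
\begin{equation}\label{eq:rho}
\E_kU_{k+1}\le\rho(\beta)U_k,\qquad \rho(\beta)=1-\frac{\eta m\beta}{8+3\eta m\beta}.
\end{equation}
Let $I_k$ indicate that $\tilde w^0,\dots,\tilde w^{k-1}\in B$. Then $\rho(\beta)^{-k}I_kU_k$ is a non-negative supermartingale. With probability at least $1-\delta/2$ it never exceeds $2U_0/\delta$. When both events occur,
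\[
\Delta_k\le\frac2\delta\left(1+\frac{8}{3\eta m\beta}\right)\rho(\beta)^k\Delta_0\qquad\text{for all }k. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:move}
For given data and $K$, there is $C_K$ such that every $K$-run with $\Delta(w_0)<\infty$ satisfies $\|w_T-w_0\|\le C_K\sqrt{\Delta(w_0)}$.
\end{lemma}

\begin{proof}
Let $u$ minimize $F+\frac12\|\cdot-w_0\|^2$, and put $\xi=w_0-u$. Then $\|\xi\|^2\le2\Delta(w_0)$ and $\xi\in\partial F(u)$. The latter means that $u=\prox_{\eta r}(u-\eta\nabla f(u)+\eta\xi)$ for all $\eta>0$. Let $M_t=\max_{s\le t}\|w_s-u\|\ge\|\xi\|$. The conditions on the coefficients give
\[
\|a_t-u\|\le K^2M_{t-1},\qquad \|v_t-\nabla f(u)\|\le K^2M_{t-1}\sum_iL_i .
\]
The proximal map is non-expansive, so $M_t\le CM_{t-1}$, where $C$ depends only on $K$ and the $L_i$. Since $M_0=\|\xi\|$ and $T\le K$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
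Lemma~\ref{lem:ssc} shows that (a) implies (c). Applied with $X=0$ and $q=-g$, it shows that (a) implies (b). Conversely, assume (b), and let $\phi_g(z+t_je_j)=o(t_j^2)$ with $t_j\downarrow0$ and $e_j\to e$. Firm convexity gives $\dist(z+t_je_j,\Con_g)=o(t_j)$. So $e$ is a limit of feasible directions of $\Con_g$ at $z$. These form a polyhedral cone, which is closed, and hence $e$ is straight.

Lemma~\ref{lem:linear} shows that (c) implies (d). To obtain (e) from (d), take $\delta=1/2$ and $k$ with $C\rho^k\le1/2$. From each point of $\B_R$, some outcome of $k$ epochs halves the gap. It is a $K$-run, with $K$ independent of that point.

Assume (e), and suppose that a unit vector $e$ is flat but not straight for $\phi_g$ at $z$. In the test problem \eqref{eq:test}, we have $\Sol\subseteq\{z+te:t\le0\}$. Flatness gives $t_j\downarrow0$ and $e_j\to e$ such that the points $y_j=z+t_je_j$ satisfy
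\begin{equation}\label{eq:bad}
\Delta(y_j)=o(t_j^2),\qquad \dist(y_j,\Sol)\ge t_je^Te_j=(1-o(1))t_j.
\end{equation}
Take the $K$ given by (e) for $R=\|z\|+1$. Starting from $y_j$, concatenate $K$-runs that each halve the gap. By Lemma~\ref{lem:move}, the distances between successive endpoints sum to at most
\[
C_K\sqrt{\Delta(y_j)}\sum_{s\ge0}2^{-s/2}=o(t_j).
\]
For large $j$, the endpoints therefore stay in $\B_R$, so the process can be continued forever. They converge to a point of $\Sol$, because $F$ is closed. Hence $\dist(y_j,\Sol)=o(t_j)$, contradicting Eq.~\eqref{eq:bad}. This proves (a).

For the last statement, Lemma~\ref{lem:ssc} covers weakly CS functions when $q=0$, and the test problem has $q=0$ when $g^Te=0$. The same cycle of implications applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

Consider a test problem in which $e$ is flat but not straight. Define
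\[
\psi(t)=\min\{\Delta(w):e^T(w-z)=t\}.
\]
This function is convex, and $\psi(0)=0$. By flatness it is finite for small $t>0$. For such $t$ the minimum is attained at some point $u_t$, since $\Delta$ is $1$-strongly convex on the hyperplane. Because $e$ is not straight, $\psi(t)>0$ for $t>0$.

\begin{lemma}\label{lem:slow}
Let $f_i=f$, $p_i=1/n$, $m\ge1$ and $\eta\in(0,1]$. Suppose that $\psi(t)=o(t^2)$ as $t\downarrow0$, and let $\tilde w^0=u_{t_0}$ with $t_0>0$ small enough. Then $\Delta_k$ is not $O(\rho^k)$ for any $\rho<1$. If $\psi(t)=\Theta(t^\tau)$ with $\tau>2$, then $\Delta_k=\Omega(k^{-\tau/(\tau-2)})$.
\end{lemma}

\begin{proof}
An inner step from $w$ returns the minimizer $w^+$ of
\[
Q(u)=\Delta(u)-\tfrac12\|P(u-w)\|^2+\tfrac1{2\eta}\|u-w\|^2 .
\]
This function is $1/\eta$-strongly convex and dominates $\Delta$. Therefore
\begin{equation}\label{eq:pg}
\Delta(w^+)+\tfrac1{2\eta}\|w^+-u\|^2\le Q(u)\qquad\text{for all }u.
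\end{equation}
Taking $u=w$ shows that inner steps do not increase $\Delta$. Next let $x=e^T(w-z)$ be small and positive, and take $u=(1-\eta)w+\eta u_x$. Strong convexity on the hyperplane gives
\[
\Delta(u)\le(1-\eta)\Delta(w)+\eta\psi(x)-\tfrac{\eta(1-\eta)}2\|u_x-w\|^2 .
\]
The last term cancels the two quadratic terms of $Q(u)$. Put $x_k=e^T(\tilde w^k-z)$. Using convexity for the averaging step, we obtain
\begin{equation}\label{eq:two}
\Delta_{k+1}\le(1-\eta)\Delta_k+\eta\psi(x_k),\qquad
\|\tilde w^{k+1}-u\|^2\le\|\tilde w^k-u\|^2+2m\Delta(u).
\end{equation}
The second inequality holds for all $u$ and follows by summing Eq.~\eqref{eq:pg}.

With $u=z$, it gives $x_k\le\|u_{t_0}-z\|\le2t_0$ for small $t_0$. With $u=u_{2x_k}$, and since $\|P(w-z)\|^2\le2\Delta(w)$, it gives
\[
(2x_k-x_{k+1})^2\le x_k^2+4\Delta_k+(4+2m)\psi(2x_k).
\]
As long as $x_k>0$, put $s_k=\Delta_k/x_k^2$ and $\omega_k=(2+m)\psi(2x_k)/x_k^2$. Using $\sqrt{1+a}\le1+a/2$ and Eq.~\eqref{eq:two}, we get
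\begin{equation}\label{eq:rec}
x_{k+1}\ge(1-2s_k-\omega_k)x_k,\qquad
\Delta_{k+1}\le\left((1-\eta)s_k+\tfrac\eta2\omega_k\right)x_k^2.
\end{equation}
Set $\tau=2$ for the first claim, and let $\epsilon=\eta/(6\tau)$. Then $(1-3\epsilon)^2\ge(1-3\epsilon)^\tau\ge1-\eta/2$. For small $t_0$ we have $s_0\le\epsilon$, and $\omega_k\le\epsilon$ whenever $0<x_k\le2t_0$. By induction with Eq.~\eqref{eq:rec}, for all $k$,
\begin{equation}\label{eq:inv}
x_{k+1}\ge(1-3\epsilon)x_k>0,\qquad
s_{k+1}\le\frac{(1-\eta)s_k+\eta\omega_k/2}{1-\eta/2}\le\epsilon .
\end{equation}

Suppose that $\Delta_k=O(\rho^k)$. By Lemma~\ref{lem:move}, $\tilde w^k$ is within $O(\rho^{k/2})$ of a limit in $\Sol$. Every solution satisfies $e^T(w-z)\le0$, so $x_k=O(\rho^{k/2})$. Then $\omega_k\to0$, and $s_k\to0$ by Eq.~\eqref{eq:inv}. Eq.~\eqref{eq:rec} now gives $\liminf x_{k+1}/x_k\ge1$, which contradicts geometric decay.

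If $\psi(t)=\Theta(t^\tau)$, let $\sigma_k=\Delta_k/x_k^\tau$. Eqs.~\eqref{eq:two} and \eqref{eq:inv} give $\sigma_{k+1}\le((1-\eta)\sigma_k+O(1))/(1-\eta/2)$, so $\sigma_k$ is bounded. Hence $2s_k+\omega_k=O(x_k^{\tau-2})$, and this quantity is at most $3\epsilon\le1/4$. Eq.~\eqref{eq:rec} implies $x_{k+1}^{2-\tau}\le x_k^{2-\tau}+O(1)$. Thus $x_k=\Omega(k^{-1/(\tau-2)})$, and the claim follows from $\Delta_k\ge\psi(x_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Here $T_z$ denotes the cone of feasible directions of $\W$. The indicator of a locally polyhedral set is CS by Lemma~\ref{lem:calculus}. If $\W$ is not locally polyhedral, Lemma~\ref{lem:klee} gives $z\in\W$ and a unit vector $e\in\overline{T_z}\setminus T_z$. For $g=0$, this direction is flat but not straight, so the indicator is not weakly CS.

(i) For every $\epsilon>0$ there is $e'\in T_z$ with $e^Te'=1$ and $\|Pe'\|\le\epsilon$. Hence $\psi(t)\le\epsilon^2t^2/2$ for all small $t>0$, and Lemma~\ref{lem:slow} applies.

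(iii) Choose any flat unit direction that is not straight. The function $\psi$ is semialgebraic, and it is finite and positive for small $t>0$. By Puiseux expansion \cite{bcr}, $\psi(t)=\Theta(t^\tau)$ for some $\tau$. Flatness gives $\liminf_{t\downarrow0}\psi(t)/t^2=0$, so $\tau>2$ and Lemma~\ref{lem:slow} applies.

(ii) The extreme points of $\W$ form an infinite semialgebraic set. This set contains a $C^2$ arc $c(s)$ with $\|c'(0)\|=1$ \cite{bcr}. Since $z=c(0)$ is extreme, $c'(0)$ and $-c'(0)$ cannot both lie in $T_z$. Reversing the arc if necessary, let $e=c'(0)\notin T_z$ and $g=0$. We have $e^T(c(s)-z)=s+O(s^2)$ and $\|P(c(s)-z)\|=O(s^2)$, so $\psi(t)=O(t^4)$. The argument for (iii) now applies with $\tau\ge4$, that is, with $\tau/(\tau-2)\le2$.

For the last statement, fix $k\ge1$ and start from $u_t$ with $t=c_0k^{-1/(\tau-2)}$. If the constant $c_0>0$ is small enough, Eq.~\eqref{eq:epoch} gives
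\[
\E\|\tilde w^k-u_t\|^2\le3\eta mk\,\psi(t)\le t^2/4 .
\]
Hence $\E x_k\ge t/2$. By Jensen's inequality, $\E\Delta_k\ge\psi(t/2)=\Omega(k^{-\tau/(\tau-2)})$.
\end{proof}

\section{Examples}

We illustrate the criterion analytically. The rules for building CS functions are in Lemma~\ref{lem:calculus}.

\textbf{Sums of norms.} Let $r_0$ have a polyhedral epigraph, let $A_j$ be arbitrary matrices, and let $1\le p\le2$. Then $r_0(w)+\sum_j\|A_jw-b_j\|_p$ is CS. This recovers the positive results for the regularizers in \cite{gy,tseng,zjl,zzs}. It also covers overlapping groups and isotropic total variation, under any polyhedral constraint. The latent group Lasso is CS by Lemma~\ref{lem:calculus}(d). For $2<p<\infty$, the $\ell_p$ norm on $\R^2$ is not CS: at $z=g=(1,0)$, the direction $(0,1)$ is flat but not straight.

\textbf{Curved constraints.} Euclidean balls of dimension at least two are not polytopes. Neither are the nuclear norm balls of matrices with at least two rows and two columns. Theorem~\ref{thm:slow}(ii) applies to both.

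\textbf{The nuclear norm.} On $2\times2$ matrices, take $g=I$. The contact set is the cone of symmetric positive semidefinite matrices. It contains the arc $\left(\begin{smallmatrix}1&s\\ s&s^2\end{smallmatrix}\right)$, whose tangent at $s=0$ is orthogonal to $g$ and is not a feasible direction. So the nuclear norm is not weakly CS, in agreement with the counterexample of \cite{zs}. Here $\psi$ is semialgebraic and $O(t^4)$, so Lemma~\ref{lem:slow} gives a regularized least squares problem with $\Delta_k=\Omega(k^{-2})$. On the other hand, the nuclear norm is firmly convex \cite{zs,dl}. By Theorem~\ref{thm:generic} and Lemma~\ref{lem:linear}, Prox-SVRG converges linearly on nuclear norm regularized least squares for every data matrix and almost all labels.

\textbf{Weighted nuclear norms.} For $W\in\R^{a\times b}$ with $a\le b$ and singular values $\sigma_1\ge\dots\ge\sigma_a$, let
\[
r(W)=\sum_{i=1}^a\omega_i\sigma_i(W),\qquad \omega_1>\omega_2>\dots>\omega_a>0 .
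\]
This norm is CS. To see this, choose a strictly decreasing $c\in\R^{a+b}$ with $c_i=-c_{a+b+1-i}=\omega_i/2$ for $i\le a$. Let $\gamma(x)=c^Tx^\downarrow$, where $x^\downarrow$ is $x$ sorted in non-increasing order. This function is polyhedral, and it strictly decreases when two unequal coordinates are averaged. Moreover,
\[
r(W)=\gamma\left(\lambda\begin{pmatrix}0&W\\W^T&0\end{pmatrix}\right),
\]
so Theorem~\ref{thm:spectral} and Lemma~\ref{lem:calculus}(c) apply. Thus an arbitrarily small change of the weights of the nuclear norm gives linear convergence on all data.

\section{Conclusion}

We have shown that the Curved-or-Straight property is necessary and sufficient for Prox-SVRG to converge linearly, in the sense of Definition~\ref{def:linear}, on all data satisfying \textbf{A1}--\textbf{A3}. Among constraints it admits only locally polyhedral sets, while among regularizers it admits many non-polyhedral vector and matrix norms.

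The results have three limits. The rate depends on the data and can be arbitrarily slow. The converse does not cover methods with unbounded coefficients or other oracles, such as Newton or cutting-plane methods. For regularizers that are neither indicators nor semialgebraic, we exclude only rates that are uniform in the starting point. Characterizing non-uniform linear convergence for those regularizers is left for future work.

\small
\begin{thebibliography}{99}
\bibitem{bcl} K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bi} J. F. Bonnans and A. D. Ioffe. Quadratic growth and stability in convex programming problems with multiple solutions. \emph{J. Convex Anal.}, 1995.
\bibitem{cdz} Y. Cui, C. Ding, and X. Zhao. Quadratic growth conditions for convex matrix optimization problems associated with spectral functions. \emph{SIAM J. Optim.}, 2017.
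\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NIPS}, 2014.
\bibitem{dl2} D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.}, 2011.
\bibitem{dl} D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.}, 2018.
\bibitem{fnp} J. Fadili, T. T. A. Nghia, and D. N. Phan. Solution uniqueness of convex optimization problems via the radial cone. arXiv preprint, 2024.
\bibitem{gy} P. Gong and J. Ye. Linear convergence of variance-reduced stochastic gradient without strong convexity. arXiv:1406.1102, 2014.
\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
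\bibitem{klee} V. Klee. Some characterizations of convex polyhedra. \emph{Acta Math.}, 1959.
\bibitem{sag} N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. In \emph{NIPS}, 2012.
\bibitem{ltt} D. R. Luke, M. Teboulle, and N. H. Thao. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. \emph{Math. Program.}, 2020.
\bibitem{lt} Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. \emph{Ann. Oper. Res.}, 1993.
\bibitem{nng} I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.}, 2019.
\bibitem{pls} C. Poon, J. Liang, and C.-B. Sch\"onlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. arXiv:1802.02554, 2018.
\bibitem{qlx} C. Qu, Y. Li, and H. Xu. Linear convergence of SVRG in statistical estimation. arXiv:1611.01957, 2016.
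\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{sz} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{tseng} P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. \emph{Math. Program.}, 2010.
\bibitem{vdfpd} S. Vaiter, C. Deledalle, J. Fadili, G. Peyr\'e, and C. Dossal. The degrees of freedom of partly smooth regularizers. \emph{Ann. Inst. Statist. Math.}, 2017.
\bibitem{xz} L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.}, 2014.
\bibitem{zjl} H. Zhang, J. Jiang, and Z.-Q. Luo. On the linear convergence of a proximal gradient method for a class of nonsmooth convex minimization problems. \emph{J. Oper. Res. Soc. China}, 2013.
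\bibitem{zs} Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. \emph{Math. Program.}, 2017. arXiv:1512.03518.
\bibitem{zzs} Z. Zhou, Q. Zhang, and A. M.-C. So. $\ell_{1,p}$-norm regularization: Error bounds and convergence rate analysis of first-order methods. In \emph{ICML}, 2015.
\end{thebibliography}
\normalsize

\newpage
\begin{center}\large\textbf{Supplementary Material}\end{center}
\appendix

Supplement~\ref{app:remarks} comments on Theorem~\ref{thm:main}. Supplement~\ref{app:aux} proves the auxiliary lemmas, and Supplement~\ref{app:proofs} proves Theorems~\ref{thm:generic} and~\ref{thm:spectral}.

\section{Remarks for Theorem~\ref{thm:main}}\label{app:remarks}

\begin{itemize}
\item With $m=n$ and $\eta=1/(48L_P)$, Eq.~\eqref{eq:rho} corresponds to $O(n+L_P/\beta)$ component gradients for each constant-factor reduction of the bound. These parameters do not depend on $\beta$.

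\item If $r$ has a bounded domain, one ball contains all iterates. Eq.~\eqref{eq:rho} then gives $\E\Delta_k\le C\rho^k\Delta_0$.

\item In general the rate cannot hold in expectation. Let $\W=\R^2_+$, write $w=(a,b)$, and take
\[
f_1(w)=a+b,\qquad f_2(w)=(a-b)^2+a+b,\qquad p_1=p_2=\tfrac12,\qquad \tilde w^0=(0,2).
\]
Let $\eta>0$ be arbitrary and $\eta m\ge12$. Suppose that an epoch starts with $a-b=-A\le-2$ and draws only the index $1$. Each step then increases $a$ by $\eta(A-1)\ge\eta A/2$ and does not increase $b$. So the epoch ends with $a-b\ge-A+\eta mA/4\ge2A$. By symmetry, with probability at least $2^{-mj}$ we have $a+b\ge2^{j+1}$ after $j$ epochs.

The coordinates of every $v_t$ sum to $2$, so $a+b$ decreases by at most $2\eta m$ per epoch. For large $k$, take $j=\lceil\log_2(1+\eta mk)\rceil\le k$. Then $\Delta_k\ge2$ with probability at least $2^{-mj}$, and hence $\E\Delta_k=\Omega(k^{-m})$. Thus the boundedness hypothesis in \cite{gy} cannot simply be removed from a statement in expectation.
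\end{itemize}

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma goes back to Klee \cite{klee}. We include a proof.

\begin{lemma}\label{lem:klee}
Let $\Sol\subseteq\R^d$ be closed and convex, and suppose that $T_z$ is closed for every $z\in\Sol$. Then each $T_z$ is polyhedral, and $\Sol$ coincides with $z+T_z$ near $z$.
\end{lemma}

\begin{proof}
Let $M=T_z\cap(-T_z)$ and $T'=T_z\cap M^\perp$. Then $T_z=M+T'$, and $T'$ is a closed pointed cone. By convexity, $\Sol-z$ contains a neighborhood of $0$ in $M$. This proves the claim if $T'=\{0\}$. In general, we use induction on $d-\dim M$.

Let $e\in T'$ be a unit vector. Choose $t>0$ with $z+2te\in\Sol$, and put $y=z+te$. Then $\pm e\in T_y$, so $T_y=T_z+\R e$. This cone contains a larger subspace than $M$. By induction, it is polyhedral and $\Sol$ coincides with $y+T_y$ near $y$. Since
\[
\Sol\subseteq z+T_z\subseteq y+T_y,
\]
all three sets coincide near $y$. This has two consequences. First, $z+te'\in\Sol$ for all unit vectors $e'\in T'$ near $e$. Second, $T'$ coincides with a polyhedron near $te$, so only finitely many of its extreme rays pass near $e$.

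The unit vectors of $T'$ form a compact set. Hence $T'$ has finitely many extreme rays and is polyhedral, and $\Sol-z$ contains a neighborhood of $0$ in $T'$. By convexity, it contains a neighborhood of $0$ in $M+T'$.
\end{proof}

The next proof combines the one-step analysis of \cite{xz} with the device of comparing an iterate to earlier iterates \cite{sz}.

\begin{lemma}\label{lem:epoch}
Under \textbf{A1} and \textbf{A3}, if $\eta\le1/(48L_P)$, then Eq.~\eqref{eq:epoch} holds.
\end{lemma}

\begin{proof}
Let $\xi_t=\nabla f(w_{t-1})-v_t$. The gradient of $f$ is $L_P$-Lipschitz. The optimality condition of the proximal step, together with convexity and smoothness of $f$, gives for every $u$ in the domain of $r$
\begin{align*}
\Delta(w_t)-\Delta(u)+\frac{\|w_t-u\|^2-\|w_{t-1}-u\|^2}{2\eta}
&\le\xi_t^T(w_t-u)-\frac{\|w_t-w_{t-1}\|^2}{4\eta}\\
&\le\xi_t^T(w_{t-1}-u)+\eta\|\xi_t\|^2 .
\end{align*}
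Given the past, $\xi_t$ has mean zero and second moment at most $4L_P(\Delta(w_{t-1})+\Delta(w_0))$. This is \cite[Corollary 3.5]{xz}, whose proof uses only \textbf{A1} and the existence of a minimizer.

Condition on the start of the epoch, and let $b_t=\E\Delta(w_t)$. For any $u$ determined before step $t$, we obtain
\begin{equation}\label{eq:step}
\E\|w_t-u\|^2+2\eta b_t\le\E\|w_{t-1}-u\|^2+2\eta\,\E\Delta(u)+2\eta\,\frac{b_{t-1}+b_0}{12}.
\end{equation}
Put $A=\sum_{t=1}^mb_t$, $D=\sum_{t=1}^m(m-t+1)b_t$ and $H=(A+2mb_0)/12$. Note that $\sum_{t=1}^m(b_{t-1}+b_0)/12\le H$. For fixed $u$, sum Eq.~\eqref{eq:step} up to each $t$ and average over $t$. By convexity,
\begin{equation}\label{eq:avg}
\E\|\tilde w^{k+1}-u\|^2+\frac{2\eta}mD\le\|\tilde w^k-u\|^2+2\eta m\Delta(u)+2\eta H .
\end{equation}
Next take $u=w_s$ and sum Eq.~\eqref{eq:step} over $t>s$. This gives $\sum_{t=s}^mb_t\le(m-s+1)b_s+H$. Summing over $s=1,\dots,m$ yields $(m+1)A-D\le D+mH$, so $2D/m\ge A-H$. Substituting into Eq.~\eqref{eq:avg} gives
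\[
\E\|\tilde w^{k+1}-u\|^2+\tfrac34\eta A\le\|\tilde w^k-u\|^2+\tfrac12\eta m\Delta_k+2\eta m\Delta(u).
\]
Finally, $A\ge m\,\E\Delta_{k+1}$ by convexity.
\end{proof}

\begin{lemma}\label{lem:calculus}
\leavevmode
\begin{itemize}
\item[(a)] Functions with polyhedral epigraph and indicators of locally polyhedral sets are CS.
\item[(b)] A weakly CS norm is CS. A norm whose square is strongly convex is CS. This includes the $\ell_p$ and Schatten-$p$ norms for $1<p\le2$ \cite{bcl}.
\item[(c)] If $r_0,\dots,r_J$ are CS and $r_1,\dots,r_J$ are finite-valued, then $r_0(w)+\sum_{j\ge1}r_j(A_jw-b_j)$ is CS.
\item[(d)] If $\tilde r$ is a CS norm and the linear map $A$ is onto, then $r(w)=\min\{\tilde r(v):Av=w\}$ is CS.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For small $u$, we have $\phi_g(z+u)=\chi(u)$, where $\chi\ge0$ is closed and positively homogeneous. If $e$ is flat, there are $e_j\to e$ with $\chi(e_j)\to0$. So $\chi(e)=0$, and $e$ is straight.

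(b) At $z=0$, the argument in (a) applies. Let $z\ne0$, so that $g^Tz=r(z)>0$. The function $\phi_g$ is positively homogeneous, and
\[
z+te'=(1+\alpha t)\Big(z+\frac{t}{1+\alpha t}(e'-\alpha z)\Big).
\]
So subtracting a multiple of $z$ from a direction changes neither flatness nor straightness. We may thus assume $g^Te=0$, which proves the first claim.

If such a direction is flat, there are $t_j\downarrow0$ and $e_j\to e$ with $r(z+t_je_j)=r(z)+t_jg^Te_j+o(t_j^2)$. Since $g^Te_j\to0$,
\[
r(z+t_je_j)^2=r(z)^2+2r(z)t_jg^Te_j+o(t_j^2).
\]
The vector $2r(z)g$ is a subgradient of $r^2$ at $z$. If $r^2$ is strongly convex, this forces $e=0$, which is straight.

(c) By the sum rule, a subgradient at $z$ has the form $g=g_0+\sum_jA_j^Tg_j$, with $g_0\in\partial r_0(z)$ and $g_j\in\partial r_j(A_jz-b_j)$. So $\phi_g$ is the sum of the corresponding non-negative functions. If $e$ is flat for the sum, then $e$ is flat for the first term and $A_je$ is flat for term $j$. Each term therefore vanishes on an initial segment of the ray, and so does the sum.

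(d) Given data for $r$, the function $f(Av)$ defines data for $\tilde r$ with the same optimal value, and $A$ maps its solution set $\tilde\Sol$ onto $\Sol$. Every $w$ in a bounded set has a preimage $v$ in a bounded set with the same gap. Since $\dist(w,\Sol)\le\|A\|\dist(v,\tilde\Sol)$, the SSC inequality passes from $\tilde r$ to $r$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:generic} and~\ref{thm:spectral}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\emph{Sufficiency.} Fix $X$. Solutions exist, and they stay bounded while $y$ stays bounded. A point $z$ is a solution exactly when $X^T(y-Xz)\in\partial r(z)$. By monotonicity of $\partial r$, the fitted vector $\hat y(y)=Xz$ is unique and is $1$-Lipschitz in $y$. By Rademacher's theorem, it is differentiable almost everywhere.

Fix a point $y$ of differentiability and a solution $z$. Put $u=y-\hat y$, $g=X^Tu$ and $G=X\Con_g-\hat y$. The set $G$ is convex and contains $0$. Each $w\in\Con_g$ solves the problem with labels $Xw+u$, so $\hat y(y+v)=\hat y+v$ for all $v\in G$. The derivative of $\hat y(\cdot)$ at $y$ is therefore the identity on the span of $G$.

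We claim that $0\in\ri G$. If not, there is a unit vector $\nu$ in the span of $G$ with $\nu^Tv\le0$ for all $v\in G$. Let $w_t$ be a solution for the labels $y+t\nu$, where $t\downarrow0$. Then $Xw_t=\hat y+t\nu+o(t)$, and the residual is $u_t=u+o(t)$. Since $X^Tu_t\in\partial r(w_t)$,
\[
\phi_g(w_t)\le(u_t-u)^T(Xw_t-\hat y)=o(t^2).
\]
On the other hand, $\|X\|\dist(w_t,\Con_g)\ge\nu^T(Xw_t-\hat y)=t+o(t)$. The points $w_t$ are bounded, so this contradicts firm convexity.

By the claim, there are $\epsilon>0$ and a polytope $Q\subseteq\Con_g$ such that $XQ-\hat y$ contains the ball of radius $\epsilon$ in the span of $G$. Let $w\in\Con_g$ and $a=\|Xw-\hat y\|>0$. Choose $w'\in Q$ with $Xw'-\hat y=-\epsilon(Xw-\hat y)/a$. Then $(\epsilon w+aw')/(\epsilon+a)\in\Sol$, so $\dist(w,\Sol)\le a\|w-w'\|/\epsilon$. Applying this to projections onto $\Con_g$, we get on every bounded set
\[
\dist(w,\Sol)\le C\left(\dist(w,\Con_g)+\|Xw-\hat y\|\right).
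\]
Since $\Delta(w)=\frac12\|Xw-\hat y\|^2+\phi_g(w)$, firm convexity gives SSC.

\emph{Necessity.} Fix a subgradient $g$ and take $X=g^T$. First let $r$ be the indicator of a compact set $\W$, and put $M=\max_{\W}g^Tw$. For every $y>M$ we have $\Sol=\Con_g$, and on $\W$,
\[
\Delta=\tfrac12\phi_g^2+(y-M)\phi_g\le C\phi_g .
\]
So SSC for one such $y$ gives the required growth of $\phi_g$.

Now let $r$ be a norm. If the dual norm of $g$ is less than $1$, then $\phi_g(w)\ge c\|w\|$ and there is nothing to prove. Otherwise $\Con_g$ is a non-zero cone. For $y>1$, we have $\Delta(w)=\frac12(g^Tw-y+1)^2+\phi_g(w)$ and $\Sol\subseteq\Con_g$. SSC for one such $y$ gives $\phi_g\ge c\dist(\cdot,\Con_g)^2$ on the bounded set $\{g^Tw=y-1,\ r(w)\le2(y-1)\}$. By homogeneity,
\[
\|w\|\,\phi_g(w)\ge c'\dist(w,\Con_g)^2
\]
whenever $r(w)\le2g^Tw$. For all other $w$, an inequality of the same form follows from $\phi_g(w)\ge r(w)/2$. Hence $r$ is firmly convex.
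\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
\emph{Necessity.} If $r$ is CS, then so is $\gamma=r\circ\diag$, by Lemma~\ref{lem:calculus}(c). Suppose that $x_1\ne x_2$, that $x'$ is obtained from $x$ by averaging these coordinates, and that $\gamma(x')=\gamma(x)$. The even convex function $s\mapsto\gamma(x'+s(1,-1,0,\dots,0))$ is then minimized exactly on $\{|s|\le s_0\}$ for some $s_0>0$.

We have $s_0<\infty$. Indeed, a finite convex function that is constant on a line is constant on each parallel line, and by symmetry $\gamma$ would then depend only on the sum of the coordinates. Restrict $r$ to the plane
\[
\diag(x')+\alpha(E_{11}-E_{22})+\alpha'(E_{12}+E_{21}),
\]
where the $E_{ij}$ are the matrix units. This restriction is CS by Lemma~\ref{lem:calculus}(c). Its set of minimizers is the disk $\alpha^2+\alpha'^2\le s_0^2$, which contradicts Theorem~\ref{thm:main}(b).

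\emph{Sufficiency.} We verify Theorem~\ref{thm:main}(b). Let $G$ be a subgradient of $r$. By orthogonal invariance, we may take $G=\diag(g)$ with $g$ non-increasing. Fan's inequality states that
\[
\vartheta(W):=g^T\lambda(W)-\langle G,W\rangle\ge0 .
\]
Together with the restriction to diagonal matrices, it shows that $r-\langle G,\cdot\rangle$ and $\gamma-g^T(\cdot)$ have the same minimum, and that the latter minimum is attained. Hence
\[
\phi_G(W)=\phi_g(\lambda(W))+\vartheta(W),
\]
where $\phi_g$ and $\Con_g$ refer to $\gamma$. Since $\gamma$ is CS, it is firmly convex and $\Con_g$ is locally polyhedral. Group the indices into blocks on which $g$ is constant. Averaging within a block does not change $g^Tx$. By the hypothesis on $\gamma$, every $x\in\Con_g$ is therefore constant on each block.

Clearly $\phi_G$ vanishes on $\diag(\Con_g)$. It remains to show that, for $W$ in a bounded set and $\epsilon=\sqrt{\phi_G(W)}$,
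\begin{equation}\label{eq:goal}
\dist(W,\diag(\Con_g))=O(\epsilon).
\end{equation}
This gives both firm convexity and $\Con_G=\diag(\Con_g)$.

By firm convexity of $\gamma$, there is $x\in\Con_g$ with $\|\lambda(W)-x\|=O(\epsilon)$. The matrix $A=GW-WG$ is antisymmetric. Fan's inequality for $e^{sA}We^{-sA}$ gives
\[
\vartheta(W)\ge\langle G,e^{sA}We^{-sA}-W\rangle\ge s\|A\|^2-Cs^2\|A\|^2 .
\]
A small fixed $s>0$ yields $\|A\|=O(\epsilon)$. Since $A_{ij}=(g_i-g_j)W_{ij}$, the block-diagonal part $W'$ of $W$ satisfies $\|W-W'\|=O(\epsilon)$. The maps $\lambda$ and $\vartheta$ are Lipschitz and $\epsilon$ is bounded, so $\|\lambda(W')-x\|=O(\epsilon)$ and $\vartheta(W')=O(\epsilon)$.

Let $\mu$ list the eigenvalues of $W'$ block by block, in non-increasing order within each block. Then $\lambda(W')=\mu^\downarrow$ and $\vartheta(W')=g^T(\mu^\downarrow-\mu)$. If $\mu_{i+1}>\mu_i$, then $g_i>g_{i+1}$, and exchanging these two entries shows that
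\[
(g_i-g_{i+1})(\mu_{i+1}-\mu_i)\le\vartheta(W')=O(\epsilon).
\]
So $\mu$ is within $O(\epsilon)$ of a non-increasing vector. Sorting is non-expansive, and hence $\|\mu-\mu^\downarrow\|=O(\epsilon)$. Finally, $x$ is constant on each block, so $\|W'-\diag(x)\|=\|\mu-x\|=O(\epsilon)$. This proves Eq.~\eqref{eq:goal}.
\end{proof}

\end{document}
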